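# The Sharp Size Limit of Look-Ahead Vehicular Platoons with Prescribed Performance under Bounded Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many vehicles can keep a prescribed spacing accuracy when information travels only from the front of a platoon to its rear. The vehicles have uncertain second-order dynamics and bounded force, and they start in formation. Gaps and velocities are measured with worst-case, time-varying errors of at most $\delta$ and $\varepsilon$, and the disturbances can produce accelerations of $\varepsilon^2/\delta$. Spacing errors must stay within $G=2\delta a$, and velocities within $R=2\varepsilon b$ of the leader's velocity range. For $b\ge4$ and $G$ above an explicit braking margin, the largest feasible platoon has $(a+b)^{a+b}/(a^ab^b)$ vehicles, up to explicit additive shifts of $a$ and $b$ and a factor $\mathrm e$. For every fixed $b>1$, we also find the least road length of a collision-free platoon asymptotically, including its leading constant. The impossibility bounds cover all well-posed causal look-ahead protocols. The matching protocols use forward communication.

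## I. Introduction

Automated platoons promise to increase the capacity of highways by placing many vehicles at short distances. This promise rests on the spacing accuracy surviving as the platoon grows, which is the subject of string stability [2].

Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] showed that exact measurements of the gap and of the vehicle's own velocity suffice to confine all spacing errors to an envelope that is independent of the number $N$ of vehicles. Their bounds on velocities and forces depend on $N$. They note that the attainable envelope depends on sensor accuracy, and they leave input constraints open. Recently, Trakas, Bechlioulis and Berger [6] obtained safety under force limits for every $N$, again with exact measurements. Their bound on the velocity deviation from the leader accumulates along the string until the speed limits take over.

On the negative side, the classical limitations [3], [4] concern linear controllers. Farnam and Sarlette [5] treat nonlinear ones, but require identical discrete-time controllers with local communication and no absolute velocity measurement. None of these results says how many vehicles the best protocol can handle with given sensors and limits.

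The closest results come from distributed computing. Fan and Lynch [8] proved that the skew between neighboring clocks must grow with the network diameter. Lenzen, Locher and Wattenhofer [9] found its logarithmic order for two-way links, up to a constant factor. Such a factor becomes an unknown exponent when one solves for the admissible size. Trade-offs of the form $N^{1/K}$ are known for packet buffers [11], also without matching constants.

In this work, we answer the size question for look-ahead platoons. Let
$$C(a,b)=\frac{(a+b)^{a+b}}{a^a\,b^b},\qquad 0^0=1,$$
where $a$ and $b$ are the spacing envelope and the velocity reserve in units of the sensor uncertainty. Under Assumptions A1 and A2 below, Theorem 1 bounds the largest feasible size by
$$\lfloor C(a-c,\,b-4)\rfloor\le N^\star\le \mathrm e\,C(a+3,\,b).$$
Here $c$ is explicit, and the left inequality needs $b\ge4$ and a braking margin. As both sensors improve at the same rate, $N^\star$ grows exponentially and is nevertheless determined within a constant factor. Theorem 2 treats a fixed reserve $b>1$. With $K=\lfloor b\rfloor$, the least total clearance of a collision-free platoon is asymptotic to
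$$2\delta\,(K+1-b)\,\frac{K\,(K!)^{1/K}}{K+1}\,N^{1+1/K}.$$

Several ingredients have a history. Hiding a displacement inside measurement errors is the shifting technique of [7], [8]. Our trees are those of coding with unequal letter costs [12] and of binomial checkpointing [13]. Our packing inequality was suggested by the rectilinear Steiner arborescence problem [14]. The contribution is to show that these structures bound the control problem from both sides.

## II. Problem Statement

Consider the model of [1], written in a frame that moves at the nominal cruising velocity:
$$\dot p_i=v_i,\qquad m_i\dot v_i=f_i(v_i)+u_i+w_i(t),\qquad i=1,\dots,N. \tag{1}$$
The leader has position $p_0$ and velocity $v_0$. The spacing errors are $e_i=p_{i-1}-p_i-\Delta_{i-1,i}$, where $\Delta_{i-1,i}$ are the desired gaps. Initially, $e_i(0)=v_i(0)=0$ for $i\ge1$. Vehicle $i$ measures
$$y_i=e_i+n_i,\qquad z_i=v_i+\nu_i .$$

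Fix $V,\bar f\ge0$ and $R,\delta,\varepsilon,\bar m,\bar w,\bar u>0$. A *scenario* consists of:

- masses $0<m_i\le\bar m$;
- locally Lipschitz functions $f_i$ with $|f_i(v)|\le\bar f$ for $|v|\le V+R$;
- measurable signals with $|v_0|\le V$, $|w_i|\le\bar w$, $|n_i|\le\delta$ and $|\nu_i|\le\varepsilon$.

A *look-ahead protocol* determines $u_i(t)$ from $t$ and the histories on $[0,t]$ of $v_0$ and of all $y_j,z_j$ with $j\le i$. It may be nonlinear, have unlimited memory, and depend on $i$ and $N$. We require only well-posedness: in each scenario, the equations of the first $i$ vehicles have exactly one solution on $[0,t]$, for all $i$ and $t$. The predecessor-following architecture is a special case.

A protocol is *admissible* if, in every scenario,
$$|u_i(t)|\le\bar u,\qquad |v_i(t)|\le V+R\qquad\text{for all } i,\ t\ge0 .$$
Thus $R$ is the velocity reserve of the followers over the leader. We study three quantities.

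- $N^\star$ is the largest $N$ for which an admissible protocol guarantees the prescribed envelope $|e_i(t)|\le G$ for all $i$, all $t$ and all scenarios.
- $G^\star(N)$ is the infimum of the values $G$ that can be guaranteed for $N$ vehicles.
- $L^\star(N)$ is the infimum of $\sum_i g_i$ over all $g_i\ge0$ for which an admissible protocol guarantees $e_i(t)\ge-g_i$.

Here $g_i$ is the clearance between the desired gap and the collision distance. Hence $L^\star$ is the least free road length of a collision-free formation, and $NG^\star(N)\ge L^\star(N)$.

**Assumption A1.** The actuators dominate drag and disturbances: $A:=(\bar u-\bar f-\bar w)/\bar m>0$.

**Assumption A2.** The disturbances are not negligible at the sensor resolution: $\bar w/\bar m\ge\varepsilon^2/\delta$.

The constructions use only A1, and the impossibility bounds use only A2. Put
$$a=\frac{G}{2\delta},\qquad b=\frac{R}{2\varepsilon},\qquad h=\frac{4(V+R)}{A},\qquad c=4+\frac{5\varepsilon h}{\delta}.$$
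We shall use the elementary identity
$$\ln C(a,b)=\inf\{\alpha a+\beta b:\ \alpha,\beta>0,\ \mathrm e^{-\alpha}+\mathrm e^{-\beta}=1\}, \tag{2}$$
in which the infimum is attained if $a,b>0$. The following recursion appears on both sides of the problem.

**Lemma 1.** For $\alpha,\beta>0$, let $F(s)=1$ for $s\le0$ and $F(s)=F(s-\alpha)+F(s-\beta)$ for $s>0$. Then $F$ is nondecreasing and integer valued. Moreover:

(i) If $\mathrm e^{-\alpha}+\mathrm e^{-\beta}=1$, then $\mathrm e^s\le F(s)\le \mathrm e^{s+\alpha+\beta}$ for $s\ge-\alpha-\beta$.

(ii) If $\alpha=1$ and $\beta=\tau$ is an integer, then $F(j\tau)=\tau^j/j!+O(\tau^{j-1})$ as $\tau\to\infty$, for each fixed integer $j\ge1$.

*Proof:* Monotonicity, integrality and (i) hold for $s\le0$ and are preserved by the recursion. For (ii) and integers $0\le u\le\tau$, we have $F(u)=u+1$ and
$$F((j-1)\tau+u)=F((j-1)\tau)+\sum_{r=1}^uF((j-2)\tau+r).$$
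By induction on $j$, this equals $u^j/j!+O(\tau^{j-1})$ uniformly in $u$. ∎

## III. Main Results

### A. Necessary Conditions

A *packing* consists of durations $\tau_1,\dots,\tau_N>0$ and weights $\omega(l,i,q)\ge0$ on the integer triples $1\le l\le i<q\le N$, such that
$$\sum_{i,q:\ i<j\le q}\omega(l,i,q)\le1\quad\text{for all } l,j, \tag{3}$$
$$\sum_{l,i:\ l\le j\le i}\omega(l,i,q)\le\tau_q\quad\text{for all } q,j. \tag{4}$$
A triple represents a hidden displacement of the vehicles $l,\dots,i$, carried out in a time slot of length $\tau_q$. Conditions (3) and (4) are the error budgets of the range sensors and of the speedometers.

**Proposition 1.** Under A2, every packing satisfies
$$\frac{L^\star(N)}{2\delta}\ \ge\ \sum\omega(l,i,q)-(b-1)\sum_q\tau_q-N-1. \tag{5}$$

*Proof:* Choose units in which $2\delta=2\varepsilon=1$. Then $R=b$, and A2 reads $\bar w/\bar m\ge1/2$. Fix an admissible protocol that guarantees $e_j\ge-g_j$. Take $f_j=0$, $m_j=\bar m$ and $v_0\equiv-V$.

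The lags $x_j(t)=p_j(0)-Vt-p_j(t)$ satisfy $x_0\equiv0$, $x_j(0)=0$ and $e_j=x_j-x_{j-1}$. Therefore
$$\dot x_j\le b,\qquad x_{j-1}\le x_j+g_j. \tag{6}$$
We construct $N$ scenarios, each partly indistinguishable from the next, and add up (6) along this chain.

*Phase I (shifting).* Let $\rho_j,\sigma_j$ be measurable functions with values in $[0,1]$, where $\sigma_j(0)=0$ and $\sigma_j$ is $\frac12$-Lipschitz. They define a scenario by
$$n_j=\tfrac12-\rho_j,\qquad \nu_j=\sigma_j-\tfrac12,\qquad w_j=-\bar m\dot\sigma_j .$$
Suppose that a second such scenario satisfies, for $j\le r$ and on $[0,t]$,
$$\rho_j'=\rho_j+\theta_j-\theta_{j-1},\qquad \sigma_j'=\sigma_j+\dot\theta_j, \tag{7}$$
where $\theta_0\equiv0$ and $\theta_j(0)=0$. Note that (7) forces $\dot\theta_j(0)=0$. The lags $x_j+\theta_j$ solve (1) in the second scenario with the same inputs and initial states, and they produce the same $y_j,z_j$. By well-posedness,
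$$x_j'=x_j+\theta_j\quad\text{on }[0,t],\quad j\le r. \tag{8}$$

As a first consequence,
$$\rho_j\equiv\sigma_j\equiv0\quad\Longrightarrow\quad \dot x_j(t)\le b-1\ \text{ for all } t\ge2. \tag{9}$$
Indeed, apply (7) with $r=j$, shifting only vehicle $j$ by $\theta_j(s)=(s-t+2)_+^2/4$ on $[0,t]$. Keep $\rho_j',\sigma_j'$ constant afterwards. This is a valid scenario, because $\theta_j,\dot\theta_j\in[0,1]$ and $0\le\ddot\theta_j\le\frac12$. Then (6) and (8) give $\dot x_j(t)+1\le b$.

*Phase II (the scenarios).* Put $t_N=0$, $t_{q-1}=t_q+\tau_q$ and $I_q=(t_q,t_{q-1}]$. Let $\phi_q$ equal $0$ before $I_q$, rise linearly on $I_q$, and equal $1$ afterwards. To a triple $(l,i,q)$ of weight $\omega$, associate
$$\rho_j(t)=\omega\,\mathbf 1_{\{j=l\}}\,\phi_q(t)\,\mathbf 1_{\{t\le t_i\}},\qquad \sigma_j(t)=\omega\,\mathbf 1_{\{l\le j\le i\}}\,\dot\phi_q(t).$$
The first function vanishes outside $I_{i+1}\cup\dots\cup I_q$, and $\dot\phi_q=\mathbf 1_{I_q}/\tau_q$. By (3) and (4), the sums of these functions over any set of triples take values in $[0,1]$.

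For $r=1,\dots,N$, define the scenario $W_r$ by summing over all triples with middle index $i<r$, and then averaging over the time window $[t-2,t]$. The averages vanish at $t=0$, take values in $[0,1]$ and are $\frac12$-Lipschitz, so $W_r$ is valid. Denote its lags by $x^r_j$.

For $r<N$, the scenarios $W_r$ and $W_{r+1}$ satisfy (7) for $j\le r$ on $[0,t_r]$. The shift $\theta_j$ is the window average of
$$\sum_{l\le j}\ \sum_{q>r}\omega(l,r,q)\,\phi_q .$$
For $j=r$, this sum has slope at most $1$ by (4), and its value at $t_r$ is $\Omega_r:=\sum_{l,q}\omega(l,r,q)$. Its average over $[t_r-2,t_r]$ is thus at least $\Omega_r-1$. By (8),
$$x_r^{r+1}(t_r)\ge x_r^r(t_r)+\Omega_r-1. \tag{10}$$

*Phase III (summation).* In $W_r$ we have $\rho_r\equiv\sigma_r\equiv0$. Hence (6) and (9) yield
$$x^r_{r-1}(t_{r-1})\le g_r+x_r^r(t_{r-1})\le g_r+x_r^r(t_r)+(b-1)\tau_r+|I_r\cap[0,2]|. \tag{11}$$
Sum (11) over $r=1,\dots,N$ and insert (10). The lags cancel, since $x^1_0\equiv0$ and $x_N^N(t_N)=0$. What remains is
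$$\sum_{r<N}(\Omega_r-1)\le\sum_rg_r+(b-1)\sum_r\tau_r+2,$$
which gives (5). ∎

**Lemma 2.** Split $\{1,\dots,N\}$ into blocks $(N',N'']$ of consecutive integers. For each block choose $\alpha,\beta>0$, and let $F$ be as in Lemma 1. Set $\tau_q=\beta/\alpha$ on the block. For $N'\le i<q\le N''$ and $1\le l\le i$, set
$$\omega(l,i,q)=\frac1\alpha\,\bigl|\{s>0:\ F(s-\alpha)=i-l+1,\ \ F(s-\beta)=q-i\}\bigr|,$$
where $|\cdot|$ is Lebesgue measure. Let all other weights be zero. This is a packing.

*Proof:* Only the block containing $j$ contributes to (3), and only the block containing $q$ contributes to (4).

Given $l$ and $s$, the triple is determined by $i=l+F(s-\alpha)-1$ and $q=l+F(s)-1$. The condition $i<j\le q$ becomes $F(s-\alpha)\le j-l<F(s)$. By monotonicity, this holds on a set of $s$ of measure at most $\alpha$, which proves (3).

Similarly, given $q$ and $s$, the condition $l\le j\le i$ becomes $F(s-\beta)\le q-j<F(s)$. This holds on a set of measure at most $\beta$, which proves (4). ∎

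### B. Control Design

A *reference tree* on $\{0,\dots,N\}$ assigns to each $i\ge1$ a parent $\pi(i)<i$ that is either $i-1$ or an ancestor of $i-1$. For each vehicle $i\ge1$ we define:

- its *depth* $k_i$, with $k_0=0$;
- its *span* $d_i=i-\pi(i)$;
- its *anchor* $o(i)$, which is $i$ if $i$ has a child and $\pi(i)$ otherwise, with $o(0)=0$;
- its *level* $\lambda_i=k_{o(i)}+1$.

The level is at most $k_i+1$, and at most the height of the tree.

The protocol uses a finite family of trees with nonnegative weights summing to one. We write $\mathsf E$ for the weighted mean over this family. All trees are run in parallel, so nothing is random. We require
$$\mathsf E\lambda_i\le b-\eta\quad\text{for all } i,\ \text{ for some } \eta\in(0,1], \tag{12}$$
and put $\zeta=\eta\varepsilon$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$. All signals are extended by zero to $t<0$, and $\langle\chi\rangle(t)=\frac1h\int_{t-h}^t\chi(s)\,ds$.

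**Kinematic Controller:**

*Step I-a.* For each tree, set $\xi_0=0$ and $\psi_0=v_0$. Vehicle $i$ integrates, from $\xi_i(0)=0$,
$$\dot\xi_i=\psi_i-z_i,\qquad \psi_i=\bigl(V+(2k_i-1)\varepsilon\bigr)\operatorname{sat}\Bigl(\frac N\delta\Bigl[\xi_{\pi(i)}-\xi_i+\sum_{\pi(i)<j\le i}y_j\Bigr]\Bigr). \tag{13}$$

*Step I-b.* Average over the trees and over time:
$$\chi_i=\mathsf E\Bigl[\xi_{o(i)}+\sum_{o(i)<j\le i}y_j\Bigr],\qquad \hat s_i(t)=\frac1h\int_{t-h}^t\Bigl(\chi_i(s)-\int_s^tz_i\Bigr)ds. \tag{14}$$

*Step I-c.* Let the reference velocity $v_{d_i}$ be the projection of
$$\langle\mathsf E\psi_{o(i)}\rangle+(2\varepsilon+\zeta)\operatorname{sat}(\hat s_i/\delta) \tag{15}$$
onto $[-U,U]$, where $U=V+R-\varepsilon-\zeta$.

**Dynamic Controller:**

*Step II.* Apply
$$u_i=-\bar u\operatorname{sat}\bigl((z_i-v_{d_i})/\zeta\bigr). \tag{16}$$

**Remark 1 (Control Philosophy).** The state $\xi_i$ is the offset of a virtual marker that follows the marker of the parent. Following a marker costs $2\varepsilon$ of velocity reserve, and locating it across $d$ gaps costs $2\delta d$ of spacing. A single tree concentrates these costs on a few vehicles. Averaging over trees spreads them evenly.

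### C. Stability Analysis

**Proposition 2.** Under A1 and (12), the protocol (13)–(16) is admissible and guarantees
$$|e_i(t)|\le2\delta\,(\mathsf Ed_i+c-2)+\tfrac12Vh\,\mathbf 1_{\{i=1\}}, \tag{17}$$
$$\Bigl|\sum_{i=1}^N e_i(t)\Bigr|\le\delta(N+c)+\tfrac12Vh. \tag{18}$$

*Proof:* The closed loop is a cascade of causal, locally Lipschitz equations. Its solutions are unique, and the velocity bound below makes them global. Write $\tilde p_i=p_i-p_i(0)$, so that $e_i=\tilde p_{i-1}-\tilde p_i$.

*Phase I (kinematics).* Fix a tree and let $X_i=\tilde p_i+\xi_i$. For $i\ge1$ we have $\dot X_i=\psi_i-\nu_i$. Hence $|\dot X_i|\le V+2\varepsilon k_i$, and this also holds for $i=0$.

The bracket in (13) differs from $X_{\pi(i)}-X_i$ by at most $\delta d_i$. If $X_{\pi(i)}-X_i>\delta(d_i+1/N)$, the saturation equals one, and
$$\dot X_i\ge V+2\varepsilon(k_i-1)\ge\dot X_{\pi(i)}.$$
Together with the symmetric statement, this gives $|X_{\pi(i)}-X_i|\le\delta(d_i+1/N)$ at all times. Summing along a branch,
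$$|X_j-X_l|\le\delta(j-l+1)\quad\text{if } l=j \text{ or } l \text{ is an ancestor of } j. \tag{19}$$

Define $Y_i=\langle\mathsf EX_{o(i)}\rangle$, $s_i=Y_i-\tilde p_i$ and $D_i=\delta\,\mathsf E(i-o(i))$. For $i\ge1$, condition (12) and the choice of $h$ give
$$|\dot Y_i|\le V+2\varepsilon(b-\eta-1)=U-\varepsilon-\zeta,\qquad |\ddot Y_i|\le A/2. \tag{20}$$
Since $\chi_i$ differs from $\mathsf EX_{o(i)}-\tilde p_i$ by at most $D_i$, we also have
$$|\hat s_i-s_i|\le D_i+\tfrac12\varepsilon h,\qquad |\langle\mathsf E\psi_{o(i)}\rangle-\dot Y_i|\le\varepsilon. \tag{21}$$

*Phase II (dynamics).* If $v_i\le v_{d_i}-\varepsilon-\zeta$, then $u_i=\bar u$. If $v_i\ge v_{d_i}+\varepsilon+\zeta$, then $u_i=-\bar u$. Because $|v_{d_i}|\le U$, A1 and the continuity of $f_i$ imply that $|v_i|\le V+R$ is invariant. The protocol is therefore admissible, and
$$v_i\le v_{d_i}-\varepsilon-\zeta\quad\Longrightarrow\quad\dot v_i\ge A\quad\Longrightarrow\quad\ddot s_i\le-A/2 \tag{22}$$
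almost everywhere. The symmetric implication holds as well.

By (15), (20) and (21), $|v_{d_i}-\dot Y_i|\le3\varepsilon+\zeta$. Thus (22) applies whenever $\dot s_i>4\varepsilon+2\zeta$. Since $\dot s_i(0)=0$, symmetry gives $|\dot s_i|\le4\varepsilon+2\zeta\le6\varepsilon$.

Suppose now that $s_i>D_i+\frac12\varepsilon h+\delta$. The saturation in (15) then equals one, so (20) and (21) give $v_{d_i}\ge\dot Y_i+\varepsilon+\zeta$. Hence (22) applies whenever $\dot s_i>0$. As $s_i(0)=0$, an excursion above this threshold has height at most
$$\frac{(6\varepsilon)^2}{A}=\frac{9\varepsilon^2h}{V+R}\le\frac92\,\varepsilon h,$$
where $R\ge2\varepsilon$ follows from (12). By symmetry,
$$|s_i|\le D_i+\delta+5\varepsilon h,\qquad i\ge1. \tag{23}$$
For the leader, $D_0=0$ and $|s_0|\le Vh/2$.

*Phase III (spacing).* In every tree, $\pi(i)$ equals $o(i)$ or is its parent. Moreover, $\pi(i)$ equals $o(i-1)$ or is an ancestor of it. Indeed, if $\pi(i)=i-1$, then $i-1$ has a child and is its own anchor. Otherwise $\pi(i)$ is a proper ancestor of $i-1$. By (19),
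$$|Y_{i-1}-Y_i|+D_{i-1}+D_i\le\delta\,\mathsf E\bigl[(i-1-\pi(i))+(i-\pi(i))+2\bigr]=\delta(2\mathsf Ed_i+1).$$
Now $e_i=(Y_{i-1}-Y_i)-s_{i-1}+s_i$, so (23) yields (17). Similarly, $|Y_0-Y_N|+D_N\le\delta(N+1)$ yields (18). ∎

It remains to choose the trees. We use two operations, both of which produce reference trees.

*Join.* Given trees $T'$ and $T''$ with $n'$ and $n''$ vertices, list $T''$ after $T'$ and make its root a child of the root of $T'$. The total span is the sum of the two total spans plus $n'$. The total depth is the sum of the two total depths plus $n''$.

*Window.* Keep the root and $N$ consecutive non-root vertices, renumber the latter $1,\dots,N$, and attach to the root every vertex whose parent was deleted. No span or depth increases, and all spans are at most $N$.

**Theorem 1.** Under A2,
$$N^\star\le\mathrm e\,C(a+3,\,b).$$
Under A1, if $b\ge4$ and $G\ge2\delta c+\frac12Vh$, then
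$$N^\star\ge\lfloor C(a-c,\,b-4)\rfloor .$$

*Proof: Phase I (upper bound).* Suppose that the envelope $G$ is guaranteed for $N\ge1$ vehicles, so that $L^\star(N)\le2\delta aN$. Apply Lemma 2 with a single block and $\mathrm e^{-\alpha}+\mathrm e^{-\beta}=1$. Each $s>0$ contributes to $(N+1-F(s))_+$ triples. By Lemma 1(i),
$$\sum\omega\ge\frac1\alpha\int_0^\infty\bigl(N-\mathrm e^{s+\alpha+\beta}\bigr)_+ds\ge\frac N\alpha(\ln N-\alpha-\beta-1).$$
Insert this in (5), using $\sum\tau_q=N\beta/\alpha$ and $N+1\le2N$. We obtain
$$\ln N\le\alpha(a+3)+\beta b+1.$$
Identity (2) gives the claim.

*Phase II (trees with small mean cost).* Let $\mathrm e^{-\alpha}+\mathrm e^{-\beta}=1$. Define the cost of a tree as $\alpha$ times its total span plus $\beta$ times its total depth. We claim that, for $s\ge-\alpha-\beta$ and $1\le n\le F(s)$, some tree with $n$ vertices has cost at most $n(s+\alpha+\beta)$.

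This is clear for $n=1$. If $n\ge2$, then $s>0$, and we can write $n=n'+n''$ with $1\le n'\le F(s-\alpha)$ and $1\le n''\le F(s-\beta)$. By induction on $n$, a join has cost at most
$$n'(s+\beta)+n''(s+\alpha)+\alpha n'+\beta n''=n(s+\alpha+\beta).$$

Now let $N=\lfloor C(a-c,b-4)\rfloor$. To each tree with $N$ vertices, associate the point $(\bar d,\bar k)$ given by its total span and total depth divided by $N$. Apply the claim with $s=\ln N$. By (2), for every pair $\alpha,\beta$ as above, some tree satisfies
$$\alpha\bar d+\beta\bar k\le\alpha(a-c+1)+\beta(b-3).$$
Consequently, some convex combination of these finitely many points satisfies
$$\bar d\le a-c+1,\qquad\bar k\le b-3. \tag{24}$$
Otherwise, a linear functional with nonnegative coefficients would be strictly larger at all these points than at $(a-c+1,b-3)$. Its coefficients could be perturbed to be positive and then scaled so that $\mathrm e^{-\alpha}+\mathrm e^{-\beta}=1$, a contradiction.

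*Phase III (equalizing the costs).* For each tree $T$ in this combination, attach two consecutive copies of $T$ to a new root $0$. Take the $N$ windows that begin at vertices $1,\dots,N$, with equal weights.

As the window moves, a fixed vehicle $i$ occupies each vertex of $T$ exactly once. Its depth is at most the depth in $T$ plus one. Its span is at most the span in $T$, except at the root of $T$, where it is at most $N$. By (24),
$$\mathsf Ed_i\le a-c+2,\qquad \mathsf E\lambda_i\le\mathsf Ek_i+1\le b-1 .$$
Proposition 2 with $\eta=1$ gives $|e_i|\le G$ for $i\ge2$. Since $d_1=1$, it also gives $|e_1|\le2\delta(c-1)+\frac12Vh\le G$. ∎

**Remark 2 (Accuracy of the Law).** Fix vehicles satisfying A1, the reserve $R$, an envelope $G>Vh/2$ and the ratio $\delta/\varepsilon$, and let $\delta\to0$. All hypotheses of Theorem 1 eventually hold, while $c$ and $a/b$ stay constant. The partial derivatives of $\ln C$ are $\ln(1+b/a)$ and $\ln(1+a/b)$. Hence $N^\star/C(a,b)$ stays between two positive constants. For example, $N^\star$ is of exact order $4^a$ when $a=b$.

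The upper bound also has content at moderate values. Take $\delta=0.25$ m, $\varepsilon=0.25$ m/s, $G=1.5$ m, $R=1$ m/s and $\bar w/\bar m\ge0.25$ m/s². Then no look-ahead protocol can guarantee the specification for more than 244 followers.

When the reserve is fixed and $N$ grows, a shift of $b$ is no longer negligible. The next theorem resolves this regime.

**Theorem 2.** Let A1 and A2 hold, with all parameters fixed and $b>1$. Put $K=\lfloor b\rfloor$ and
$$\Gamma(N)=2\delta\,(K+1-b)\,(K!\,N)^{1/K}.$$
Then, as $N\to\infty$,
$$L^\star(N)=\Bigl(\frac K{K+1}+o(1)\Bigr)N\,\Gamma(N), \tag{25}$$
$$\Bigl(\frac K{K+1}-o(1)\Bigr)\Gamma(N)\le G^\star(N)\le(1+o(1))\,\Gamma(N). \tag{26}$$

*Proof: Phase I (lower bounds).* Fix an integer $M\ge2$ and let $N_r=\lfloor rN/M\rfloor$. Apply Lemma 2 to the blocks $(N_r,N_{r+1}]$, $0\le r<M$. In the first block take $\alpha=\beta=1$. Its contribution to (5) is at least $-O(N)$. In block $r\ge1$ take $\alpha=1$ and
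$$\beta=\tau=\bigl\lfloor(1-1/M)(K!\,N_r)^{1/K}\bigr\rfloor .$$

By Lemma 1(ii), $F(K\tau)\le N_r$ for large $N$, and $F((K-1)\tau)=o(N)$. Thus each $s\in(0,K\tau]$ contributes a triple for every $i$ with $N_r\le i\le N_{r+1}-F((K-1)\tau)$. The net contribution of the block to (5) is at least
$$K\tau\Bigl(\frac NM-o(N)\Bigr)-(b-1)\tau\Bigl(\frac NM+1\Bigr)=(K+1-b-o(1))\,\frac{\tau N}{M}.$$
Summing over the blocks gives
$$\liminf_{N\to\infty}\frac{L^\star(N)}{N\Gamma(N)}\ge\Bigl(1-\frac1M\Bigr)\frac1M\sum_{r=1}^{M-1}\Bigl(\frac rM\Bigr)^{1/K}.$$
The right side tends to $K/(K+1)$ as $M\to\infty$. The lower bound in (26) follows from $NG^\star\ge L^\star$.

*Phase II (road length).* Let $P(r,k)$ be a single vertex if $r=0$ or $k=0$, and the join of $P(r-1,k)$ and $P(r,k-1)$ otherwise. By induction and Pascal's rule, it has height at most $k$, exactly $\binom{r+k}{k}$ vertices, and total span $k\binom{r+k}{k+1}$.

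For fixed $k\ge1$, these trees are initial segments of one infinite tree $P_k$, and the ratio of consecutive sizes tends to one. Hence the sum of the first $n$ spans of $P_k$ is
$$S_k(n)=\Bigl(\frac k{k+1}+o(1)\Bigr)(k!)^{1/k}\,n^{1+1/k}. \tag{27}$$

Truncate $P_K$, $P_{K+1}$ and $P_1$ to $\{0,\dots,N\}$, and give them the respective weights
$$(1-\tfrac1N)(K+1-b),\qquad(1-\tfrac1N)(b-K),\qquad\tfrac1N .$$
Then $\mathsf E\lambda_i\le b-(b-1)/N$, so (12) holds with $\eta=\min\{1,(b-1)/N\}$. The third tree adds at most one to each $\mathsf Ed_i$. Therefore
$$\sum_i\mathsf Ed_i\le(K+1-b)S_K(N)+S_{K+1}(N)+N.$$
Take $g_i$ equal to the right side of (17). Then (27) proves (25).

*Phase III (uniform envelope).* Fix $\gamma>0$ and let $J=\lceil\gamma N\rceil$. For $k=K$ and $k=K+1$, replace the truncation of $P_k$ by its $J$ windows beginning at vertices $1,\dots,J$, with equal weights. Heights do not increase, so (12) still holds. By (27), the mean span of vehicle $i$ over these windows is at most
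$$\frac{S_k(i-1+J)-S_k(i-1)}{J}\le(1+o(1))\bigl((1+\gamma)\,k!\,N\bigr)^{1/k},$$
uniformly in $i\le N$. Proposition 2 gives $\limsup G^\star(N)/\Gamma(N)\le(1+\gamma)^{1/K}$. Letting $\gamma\to0$ completes the proof. ∎

**Remark 3 (Road Capacity).** Proposition 1 uses only collision avoidance and the lower velocity limit. It does not restrict the spacing policy, and it holds for $V=0$, that is, behind a leader at constant speed. By (18), the protocol attaining (25) keeps its length within $O(N)$ of the initial value forever. Thus, under the hypotheses of Theorem 2, the best guaranteed density of a look-ahead platoon is asymptotic to $(K+1)/(K\,\Gamma(N))$, which tends to zero.

**Remark 4 (Scope).** These are worst-case results. The errors in Proposition 1 may cross their whole range in time of order $\delta/\varepsilon$. We make no claim for constant biases or random errors; in clock synchronization, stable errors permit better bounds [10]. The matching protocols use instantaneous forward communication, and their gains and state dimensions depend on $N$. For communication-free predecessor following, only the impossibility bounds are asserted. The bidirectional architecture is not covered.

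## IV. Application to the Protocol of [1]

Theorem 1 also limits static feedback with exact sensors, because a force disturbance can imitate a sensor error.

**Corollary 1.** Consider the predecessor-following protocol of [1] with exact measurements. Let its gains, spacing bounds and performance functions be the same for all $i$ and $N$, with the performance functions bounded above and away from zero. Let $f_i=0$ and $m_i=\bar m$, let the leader be at rest, and let the platoon start at rest in formation. Then, for every $\bar w>0$, the supremum of $|v_i(t)|+|u_i(t)|$ over $N$, $i$, $t$ and all disturbances $|w_j|\le\bar w$ is infinite.

*Proof:* Suppose that the supremum is at most $B<\infty$, with $B>0$. Each stage of the protocol applies a smooth barrier function to a normalized error. Bounded forces confine the normalized velocity errors to a compact subinterval of their domain. The reference velocities are then bounded, which confines the normalized position errors in the same way.

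Clip both normalized errors to these compact intervals inside the control law. The trajectories do not change. The modified law is bounded and globally Lipschitz in $(e_i,v_i)$, uniformly in $t$, $i$ and $N$.

Choose $\delta=\varepsilon$ so small that measurement errors change the force by at most $\bar w/2$, and that $\bar m\delta\le\bar w/2$. A run of the modified law with such errors and with disturbances at most $\bar w/2$ is then also an error-free run with disturbances at most $\bar w$. It therefore satisfies $|v_i|\le B$ and, by Theorem 1 of [1], a spacing envelope independent of $N$.

The proof of the upper bound in Theorem 1 uses only scenarios with $f_i=0$, $m_i=\bar m$ and $v_0\equiv-V$. Applied with $V=0$, $R=B$ and disturbance bound $\bar w/2$, it bounds $N$. This is a contradiction. ∎

## References

[1] C. K. Verginis, C. P. Bechlioulis, D. V. Dimarogonas and K. J. Kyriakopoulos, "Robust distributed control protocols for large vehicular platoons with prescribed transient and steady state performance," arXiv:1701.06438, 2017.

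[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[3] P. Seiler, A. Pant and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[4] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[6] P. S. Trakas, C. P. Bechlioulis and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[7] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, 1984.

[8] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, 2006.

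[9] C. Lenzen, T. Locher and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[10] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[11] A. Miller, B. Patt-Shamir and W. Rosenbaum, "With great speed come small buffers: Space-bandwidth tradeoffs for routing," arXiv:1902.08069, 2019.

[12] B. Varn, "Optimal variable length codes (arbitrary symbol cost and equal code word probability)," *Information and Control*, vol. 19, 1971.

[13] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optimization Methods and Software*, vol. 1, 1992.

[14] S. K. Rao, P. Sadayappan, F. K. Hwang and P. W. Shor, "The rectilinear Steiner arborescence problem," *Algorithmica*, vol. 7, 1992.
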